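# Federated Conformal Prediction without Independence Between Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated conformal prediction pools the calibration scores of $K$ clients to build prediction sets with miscoverage $\alpha$. We ask how much pooling can gain if each client's $n$ scores are an IID sample but nothing is known about the dependence between clients. We show that the pooled quantile loses at most $O(\alpha^{1/4}n^{-3/4})$ of coverage, uniformly in $K$, and that this order is attained with two clients. No procedure avoids the cost, even when its data happen to be IID. Among all procedures that are valid under arbitrary dependence, the best effective calibration size is of order $n\min\{K,\sqrt{\alpha n}\}$. Dropping independence is therefore free up to about $\sqrt{\alpha n}$ clients, and further clients do not improve the rate. We also determine, up to constants, the trade-off between overcoverage and accuracy. The lower bounds use dependent clients whose data exactly imitate independent ones.

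## 1. Introduction

A hospital that joins a federation can vouch for how it drew its own calibration sample. It can say much less about how that sample relates to those of other hospitals, which may share patients, referral networks or curators. Since the records cannot be linked, nobody can audit this relation. A guarantee for the federation should ideally rest only on what each member can vouch for.

Lu et al. (2023) introduced federated conformal prediction (FCP) with this concern in view. Their main text requires exchangeability only within each client, and notes that shared patients may make clients dependent. Their proof, however, uses a stronger joint invariance stated in their appendix. For a fresh test point, that invariance forces the clients to be independent (Section 3.1).

This leaves a basic question. *If independence between clients is really given up, how much is a federation still worth?* If all clients hold the same sample, it is clearly worth one client. The interesting case is a procedure that must be *valid* under every dependence, but need only be *accurate* when the clients are in fact independent. One might hope to test for dependence and pool fully when none is found. We show that this is impossible, and provide:

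1. A finite-sample coverage guarantee under arbitrary dependence, for any client sizes and weights (Theorem 4.2).
2. The minimax accuracy of valid procedures, for all $n$, $K$ and $\alpha\le 1/2$ (Theorem 4.4).
3. The optimal trade-off between overcoverage and accuracy, which also gives the exact order of the worst-case undercoverage of FCP (Theorem 4.5 and Corollary 4.6).

Items 2 and 3 concern clients of equal size and weight. The paper is theoretical, and we have not optimized constants.

## 2. Preliminaries

### 2.1 Conformal Prediction

Fix a pretrained score function $S$. Split conformal prediction (Vovk et al., 2005) returns $\{y:S(X,y)\le\hat q\}$, where $\hat q$ is computed from calibration scores $D$. Our lower bounds allow any randomized rule. We describe a **procedure** by the probability $\varphi(D,s)\in[0,1]$ that it excludes a label with score $s$.

**Coverage.** If the test score has an atomless law $Q$ and is independent of $D$, the miscoverage is
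$$M=\mathbb E\int\varphi(D,s)\,Q(ds).$$

**Accuracy.** An oracle that knows $Q$ uses $o_Q(s)=\mathbb 1\{s>q^*\}$, where $Q((q^*,\infty))=\alpha$. The error of $\varphi$ is its probability of disagreeing with the oracle on the test point:
$$\mathcal E=\mathbb E\int|\varphi(D,s)-o_Q(s)|\,Q(ds).$$
Note that $|M-\alpha|\le\mathcal E$. For a threshold rule, $\mathcal E$ is the mean absolute distance between the calibration-conditional coverage and $1-\alpha$. With $m\ge1/\alpha$ IID scores, split conformal prediction has error of order $\sqrt{\alpha/m}$.

### 2.2 Federated Calibration

Client $k$ holds scores $D_k=(S^k_1,\dots,S^k_{n_k})$ with law $P_k$, and $N=\sum_kn_k$. The test law is $Q=\sum_k\lambda_kP_k$ for known weights $\lambda_k>0$. We call the federation **balanced** if $n_k=n$ and $\lambda_k=1/K$.

**Independent clients.** For $\lambda_k\propto n_k+1$, FCP uses the pooled score of rank $r=\lceil(1-\alpha)(N+K)\rceil$ in increasing order. For independent clients with atomless laws, its coverage lies in $[1-\alpha,\,1-\alpha+K/(N+K)]$ (Lu et al., 2023, Theorem 4.3). Bhattacharyya and Barber (2024) show that the weighted empirical quantile loses at most $\max_k\lambda_k/n_k$ for independent groups. Other extensions address communication (Humbert et al., 2023) and group-conditional coverage (Wen et al., 2026).

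**Dependent data.** Two standard tools survive arbitrary dependence between clients.

- If all $P_k$ are equal, FCP thresholds an average of valid p-values, so its miscoverage is at most $2\alpha$ (Rüschendorf, 1982; Vovk and Wang, 2020).
- Concentration of each client's empirical distribution bounds the loss by $O(n^{-1/2})$, in the manner of Oliveira et al. (2024).

Barber and Pananjady (2025) obtain faster rates for time series whose dependence fades with the lag. We know of no earlier bound below $n^{-1/2}$ for arbitrarily dependent clients, and of no lower bound over all procedures in this setting.

## 3. Challenges of Dependent Clients

### 3.1 Partial Exchangeability Does Not Cover the Problem

The formal assumption of Lu et al. adds a test score $S^k_{n_k+1}$ to each client. It requires the *joint* law of all scores to be invariant under separate permutations within clients. Suppose these test scores are independent of the calibration data. Swapping $S^k_i$ with $S^k_{n_k+1}$ shows that $S^k_i$ is independent of all the other calibration scores. This holds for every $k$ and $i$, so all $N$ scores are mutually independent. Their assumption thus allows dependence only when the test point shares in it.

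### 3.2 Bias of the Pooled Quantile

The following heuristic explains our rates and is not used in the proofs. Suppose client 1 has a fraction $p\asymp\alpha$ of very high scores, and client 2 has a fraction $w$ in a narrow window below them. The pooled quantile cuts off a share $(2\alpha-\hat p)/\hat w$ of the window. This is a ratio estimator, so the miscoverage has a bias term of order $\mathrm{Cov}(\hat p,\hat w)/w$.

Dependence can make this term as large as $n^{-1}\sqrt{\alpha/w}$. The narrowest window that contains the quantile has $w\asymp\sqrt{\alpha/n}$, which gives $\alpha^{1/4}n^{-3/4}$. The exponent is that of the Bahadur–Kiefer remainder (Bahadur, 1966; Kiefer, 1967), which dependence turns from a fluctuation into a bias.

### 3.3 Dependence Cannot Be Detected

The server knows neither the laws $P_k$ nor their coupling, and one can be mistaken for the other. Lemma A.2 constructs dependent clients whose data have *exactly* the law of a mixture of two independent federations, while the test law is tilted against the procedure. The construction works for every $K$. It is related in spirit to Hennig's (2021) observation that a common correlation among Gaussian observations cannot be identified from the data.

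## 4. Methods

### 4.1 Conformal Prediction with Locally IID Data

**Assumption 4.1 (Locally IID data).** Each $D_k$ has law $P_k^{\otimes n_k}$, with $P_k$ atomless. The joint law of $D=(D_1,\dots,D_K)$ is otherwise arbitrary. The test score has law $Q$ and is independent of $D$.

Atoms can be removed by breaking ties with independent uniform variables. This assumption implies the within-client exchangeability in the main text of Lu et al.

For $a\in(0,1)$, define the pooled quantile and its conditional miscoverage by
$$\hat q(a)=\min\Big\{s:\sum_k\frac{\lambda_k}{n_k}\#\{i:S^k_i>s\}\le a\Big\},\qquad \tau(a)=Q\big((\hat q(a),\infty)\big).$$
Let $\gamma=\sum_k\lambda_k/n_k$.

> **Algorithm 1: Dependence-robust FCP**
>
> **Input:** client scores, weights $\lambda$, level $\alpha$.
> 1. Set $\beta=2\alpha^{1/4}\gamma^{3/4}+4\gamma$.
> 2. If $\beta\ge\alpha$, return the whole label space.
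> 3. Otherwise return $\mathcal C_\alpha(X)=\{y:S(X,y)\le\hat q(\alpha-\beta)\}$.

**Theorem 4.2.** *Under Assumption 4.1, for every $a\in(0,1)$,*
$$|\mathbb E\tau(a)-a|\le2a^{1/4}\gamma^{3/4}+4\gamma,\qquad\mathbb E|\tau(a)-a|\le2\sigma+8\gamma .$$
*Here $\sigma=\sqrt{a\gamma}$, and for independent clients one may take $\sigma=\sqrt{a\max_k\lambda_k/n_k}$. Consequently Algorithm 1 satisfies*
$$1-\alpha\le\mathbf P\big(Y_{\rm test}\in\mathcal C_\alpha(X_{\rm test})\big)\le1-\alpha+2\beta .$$

The proof is in Appendix A.1.

**Comparison with the independent setting.** For $\lambda_k\propto n_k+1$ we have $\gamma\le2K/(N+K)$. The guarantee therefore depends only on the average client size, as that of FCP does. Dependence replaces a gap of order $\gamma$ by one of order $\alpha^{1/4}\gamma^{3/4}+\gamma$.

### 4.2 The Value of a Federation

From now on the federation is balanced and $\alpha\le1/2$.

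**Definition 4.3.** For a procedure $\varphi$:

- $\mathrm{under}(\varphi)$ is the supremum of $(M-\alpha)^+$ over all laws satisfying Assumption 4.1. The procedure is **valid** if $\mathrm{under}(\varphi)=0$.
- $\mathrm{over}(\varphi)$ and $\mathrm{err}(\varphi)$ are the suprema of $(\alpha-M)^+$ and $\mathcal E$ over *independent* clients.
- $\mathrm{err}_{\rm iid}(\varphi)$ is the supremum of $\mathcal E$ over independent clients with $P_1=\dots=P_K$.

**Theorem 4.4.** *For $n,K\ge1$, let*
$$N_{\rm eff}=n\min\{K,\sqrt{\alpha n}\},\qquad\rho=\min\big\{\alpha,\sqrt{\alpha/N_{\rm eff}}\big\}.$$
*Every valid procedure has $\mathrm{err}_{\rm iid}(\varphi)\ge\rho/32$. Algorithm 1 is valid and has $\mathrm{err}(\varphi)\le16\rho$.*

The proof is in Appendix A.3.

**Discussion.** Suppose $\alpha n\ge1$. While $K\le\sqrt{\alpha n}$, the error is of order $\sqrt{\alpha/N}$, as if the pooled data were known to be IID. Beyond that point it stays at order $\alpha^{1/4}n^{-3/4}$, however many clients join. The lower bound is measured on data that really are IID, so it is the price of being unable to assume independence. If $\alpha n\le1$, no number of clients improves on the trivial prediction set by more than a constant factor.

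### 4.3 Trading Accuracy for Tighter Coverage

With few clients, the correction $\beta$ is smaller than the sampling error, so Theorem 4.4 does not say whether it is needed. It is needed, and it can be reduced only by making the procedure noisier.

**Theorem 4.5.** *There are universal constants $c,C>0$ such that the following hold whenever $K\ge2$ and $\sqrt{\alpha/n}\le\eta\le c\alpha$.*

*(i) Every procedure with $\mathrm{err}(\varphi)\le\eta$ satisfies*
$$\mathrm{under}(\varphi)+\mathrm{over}(\varphi)\ge\frac cn\sqrt{\frac\alpha\eta}.$$

*(ii) The pooled quantile at a suitably randomized level is valid and satisfies*
$$\mathrm{err}(\varphi)\le13\eta,\qquad\mathrm{over}(\varphi)\le\frac Cn\sqrt{\frac\alpha\eta}.$$

The proof is in Appendices A.4 and A.5. In particular, a valid procedure can have the usual $O(1/n)$ overcoverage only if its error is of order $\alpha$, like that of the trivial set.

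**Corollary 4.6.** *There are universal constants $c',C'>0$ such that, for $K\ge2$ and $\alpha n\ge C'$,*
$$c'\alpha^{1/4}n^{-3/4}\le\mathrm{under}(\mathrm{FCP})\le6\,\alpha^{1/4}n^{-3/4}.$$

The proof is in Appendix A.6. The guarantee of Lu et al. thus needs the formal version of their assumption. Within-client exchangeability alone does not suffice.

**Discussion about shared records.** Overlap alone does not produce the worst case. Suppose patients are independent and each contributes at most one score per client. Resampling one patient changes at most $K$ scores. The new FCP threshold is independent of that patient's original scores, and is at least the original pooled score of rank $r-K$. Averaging over the $N$ scores, as in the swapping argument of Bhattacharyya and Barber (2024), gives coverage at least $(r-K)/N\ge1-\alpha-\alpha/n$. The larger loss needs dependence between samples as wholes.

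## 5. Conclusion and Future Work

When only local sampling can be trusted, pooling still helps. It raises the effective calibration size from $n$ to at most order $n\sqrt{\alpha n}$, and a slightly raised pooled quantile is rate-optimal. Sharp constants remain open, as do matching lower bounds for very unequal clients. It would also be useful to identify checkable restrictions on the dependence that restore the full sample size $nK$.

## A. Proofs

### A.1 Proof of Theorem 4.2

We use two classical facts about partial sums $W_j$, with $W_0=0$.

- If the increments are exchangeable and integrable, then $\mathbb E\max_{0\le j\le\ell}W_j=\sum_{j=1}^\ell\mathbb EW_j^+/j$ (Kac, 1954; Spitzer, 1956).
- If they are IID with mean $-\mu<0$ and variance $v$, then $\mathbb E\sup_jW_j\le v/(2\mu)$ (Kingman, 1962).

**Lemma A.1.** *Let $\hat F$ be the empirical distribution function of $m$ IID uniform variables. For either sign and any $\varepsilon>0$,*
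$$\mathbb E\sup_{0\le t\le1}\{\pm(\hat F(t)-t)-\varepsilon t\}\le\frac1{2m\varepsilon}.$$

*Proof.* On the grid $t=j/\ell$ the process has exchangeable increments, so the first fact applies. A binomial variable is dominated in convex order by the Poisson variable with the same mean. Hence each term $\mathbb EW_j^+$ can only increase when $m\hat F$ is replaced by a Poisson process of rate $m$.

The resulting walk has IID increments with mean $-\varepsilon/\ell$ and variance $1/(m\ell)$. By the two facts, the expected maximum over the grid is at most $1/(2m\varepsilon)$. Let $\ell\to\infty$ along powers of two, and use right-continuity and monotone convergence. ∎

**Reduction to the unit interval.** Put $U^k_i=Q((S^k_i,\infty))$. Let $F_k$ and $\hat F_k$ be the true and empirical distribution functions of these variables on client $k$. Then $\sum_k\lambda_kF_k(u)=u$ on $[0,1]$, so each $F_k$ is continuous. Define
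$$\hat H=\sum_k\lambda_k\hat F_k,\qquad G(u)=\hat H(u)-u,\qquad Z=G(a),\qquad g(u)=G(u)-Z.$$
The definition of $\hat q(a)$ gives $\hat H(\tau-)\le a<\hat H(\tau)$ for $\tau=\tau(a)$. With $d=\tau-a$, this implies
$$-g(\tau)\le d+Z\le-g(\tau-).\tag{1}$$

**Oscillation.** For $\varepsilon>0$, define four nonnegative variables
$$R^\pm_{\rm right}=\sup_{u\ge a}\{\pm g(u)-\varepsilon|u-a|\},\qquad R^\pm_{\rm left}=\sup_{u\le a}\{\pm g(u)-\varepsilon|u-a|\}.$$
Since $|u-a|=\sum_k\lambda_k|F_k(u)-F_k(a)|$, each is at most the $\lambda$-average of the corresponding suprema for single clients.

For client $k$, the variables $F_k(U^k_i)$ are IID uniform. Rotating or reflecting them on the circle moves $F_k(a)$ to the origin, so Lemma A.1 applies to that client's supremum. Each of the four variables therefore has mean at most $\gamma/(2\varepsilon)$, whatever the coupling.

**Conclusion.** Let $\mu=\mathbb E|d|$. By (1),
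$$-\varepsilon|d|-R^+_{\rm left}-R^+_{\rm right}\le d+Z\le\varepsilon|d|+R^-_{\rm left}+R^-_{\rm right}.$$
As $\mathbb EZ=0$, we get $|\mathbb Ed|\le\varepsilon\mu+\gamma/\varepsilon$.

Using the right side of (1) when $d>0$ and the left side when $d<0$ also gives
$$|d|\le|Z|+\varepsilon|d|+R^-_{\rm right}+R^+_{\rm left}.$$
Taking expectations and optimizing $\varepsilon$ in both bounds yields
$$|\mathbb Ed|\le2\sqrt{\gamma\mu},\qquad\mu\le\mathbb E|Z|+2\sqrt{\gamma\mu}.$$

By Cauchy–Schwarz, $\mathbb E|Z|\le\sum_k\lambda_k\sqrt{F_k(a)/n_k}\le\sqrt{a\gamma}$. For independent clients, $\mathbb EZ^2\le\sum_k\lambda_k^2F_k(a)/n_k\le a\max_k\lambda_k/n_k$. In either case $\mathbb E|Z|\le\sigma$, and solving the quadratic inequality gives
$$\sqrt\mu\le\sqrt\gamma+\sqrt{\gamma+\sigma}\le\sqrt\sigma+2\sqrt\gamma.$$
Both bounds of the theorem follow. The claim for Algorithm 1 follows by taking $a=\alpha-\beta$, and is trivial when $\beta\ge\alpha$. ∎

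### A.2 Dependent Clients That Imitate Independent Ones

For a signed measure $\nu$, write $\nu\varphi=\int\varphi(D,s)\,\nu(ds)$. Let $\mathbf P^j=(P^j_1,\dots,P^j_K)$, $j=0,1$, be two tuples of atomless laws, and put
$$B^j_k=(P^j_k)^{\otimes n},\qquad\Delta_k=P^1_k-P^0_k.$$
Assume that $\mathrm{TV}(B^0_k,B^1_k)\le1/2$ for every $k$. Let $\kappa_k$ be the measure $\min(B^0_k,B^1_k)$, normalized to mass one. Then
$$\kappa_k\le2B^0_k\quad\text{and}\quad\kappa_k\le2B^1_k.\tag{2}$$
Let $\mathbb E^j_k$ denote expectation for independent clients with $D_k\sim\kappa_k$ and $D_l\sim B^j_l$ for $l\ne k$. Let $M_j$ be the miscoverage for independent clients with laws $\mathbf P^j$.

**Lemma A.2.** *Every procedure satisfies*
$$\frac1K\sum_k\big(\mathbb E^0_k-\mathbb E^1_k\big)[\Delta_k\varphi]\le4\Big(\mathrm{under}(\varphi)+\alpha-\frac{M_0+M_1}2\Big).$$

*Proof.* Draw independent fair bits $\xi,\theta_1,\dots,\theta_K$. Given these bits, draw the samples independently as
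$$D_k\sim\begin{cases}\kappa_k,&\theta_k\ne\xi,\\2B^\xi_k-\kappa_k,&\theta_k=\xi.\end{cases}$$
Both are probability measures, by (2). We view this law in two ways.

*Given $\theta$.* Averaging over $\xi$ shows that $D_k\sim B^{\theta_k}_k$. So the clients satisfy Assumption 4.1 with laws $P^{\theta_k}_k$. Averaging their miscoverage over $\theta$ gives
$$\frac1K\sum_k\mathbb E\big[P^{\theta_k}_k\varphi\big]\le\alpha+\mathrm{under}(\varphi).\tag{3}$$

*Given $\xi$.* The pairs $(\theta_k,D_k)$ are independent, and averaging over $\theta_k$ shows that $D_k\sim B^\xi_k$. So the data are those of independent clients with laws $\mathbf P^\xi$.

Now substitute
$$P^{\theta_k}_k=P^\xi_k+(1-2\xi)\,\mathbb 1\{\theta_k\ne\xi\}\,\Delta_k$$
into (3). The first term contributes $(M_0+M_1)/2$. The event $\{\xi=j,\ \theta_k\ne j\}$ has probability $1/4$, and the conditional law of $D$ on it is the one defining $\mathbb E^j_k$. The second term therefore contributes $\frac1{4K}\sum_k(\mathbb E^0_k-\mathbb E^1_k)[\Delta_k\varphi]$. ∎

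We check the condition on total variation with the standard bound
$$\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le\tfrac12\sqrt{e^{n\chi^2(P'\|P)}-1}.$$
It is enough that $n\chi^2\le\log2$.

In both lower bounds, every law is uniform within each of the intervals $L=(0,1)$, $W=(1,2)$ and $H=(2,3)$. We write $\varphi_I$ for the average of $\varphi(D,\cdot)$ over the interval $I$.

### A.3 Proof of Theorem 4.4

Put $b=\alpha^{1/4}n^{-3/4}$, so that $\rho=\min\{\alpha,\max(\sqrt{\alpha/N},b)\}$.

**Upper bound.** Validity is part of Theorem 4.2.

Suppose $\beta\ge\alpha$, so that the error is $\alpha$. If $\alpha n\le1$, then $\rho=\alpha$. Otherwise $1/n\le b$, so $\alpha\le\beta\le6b$ and $\alpha\le6\rho$.

Suppose $\beta<\alpha$. Then $\alpha n>1$, so $1/n\le b\le\alpha$ and $\sqrt{\alpha/N}\le\alpha$. By Theorem 4.2, the error is at most
$$\beta+2\sqrt{\alpha/N}+8/n\le14b+2\sqrt{\alpha/N}\le16\rho.$$

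**Lower bound from dependence.** Let
$$m=\max(1,\alpha n),\qquad w=\frac\alpha{4\sqrt m},\qquad v=wm^{-1/4}.$$
In the tuple $\mathbf P^j$, give every client the same law $P^j$, with the following masses.

| | $L$ | $W$ | $H$ |
|---|---|---|---|
| $P^0$ | $1-\alpha$ | $w$ | $\alpha-w$ |
| $P^1$ | $1-\alpha-w-v$ | $w+v$ | $\alpha$ |

Since $n\le m/\alpha$ and $\alpha\le1/2$,
$$n\chi^2(P^1\|P^0)=n\Big[\frac{w^2}{\alpha-w}+\frac{v^2}w+\frac{(w+v)^2}{1-\alpha}\Big]\le\frac1{12}+\frac14+\frac14<\log2.\tag{4}$$
So Lemma A.2 applies, with $\Delta=P^1-P^0$.

The oracles are $o^0=\mathbb 1_{W\cup H}$ and $o^1=\mathbb 1_H$, so $\Delta o^0-\Delta o^1=v$. The ratio $|\Delta|/P^j$ is at most $m^{-1/2}$ on $L$ and on $H$, and at most $m^{-1/4}$ on $W$. Write $e=\mathrm{err}_{\rm iid}(\varphi)$. By (2),
$$\mathbb E^j_k\big|\Delta\varphi-\Delta o^j\big|\le2m^{-1/4}e\le2e.$$
The left side in Lemma A.2 is therefore at least $v-4e$. For a valid procedure the right side is at most $4e$, because $|M_j-\alpha|\le e$. Hence
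$$e\ge v/8=\alpha m^{-3/4}/32=\min(\alpha,b)/32.$$

**Lower bound from sampling.** This is Le Cam's two-point argument. Use the same table with $m=\max(1,\alpha N)$, $w=\alpha/(4\sqrt m)$ and $v=0$. The calculation (4) now shows that the laws of all $N$ scores are within $1/2$ in total variation. Thus
$$2e\ge w\big(\mathbb E_{P^0}[1-\varphi_W]+\mathbb E_{P^1}[\varphi_W]\big)\ge w/2,$$
so $e\ge\min(\alpha,\sqrt{\alpha/N})/16$. The two lower bounds together give $e\ge\rho/32$. ∎

### A.4 Proof of Theorem 4.5(i)

We apply Lemma A.2 along a chain of federations. The chain is long enough that an accurate procedure must change its decision on $W$. Set
$$w=32\eta,\qquad x=\tfrac14\sqrt{\alpha/n},\qquad y=\tfrac14\sqrt{w/n},\qquad J=\lceil4w/x\rceil,\qquad\zeta=22w/\alpha.$$
Since $x\le w$, we have $J\le5w/x$. Choosing $c$ small makes $w/\alpha$ as small as needed below.

**The laws.** Start from masses $(1-\alpha-w,\ w,\ \alpha)$ on $(L,W,H)$. Split the clients into two groups and give each client an integer index $i$.

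- Group 1 has $\lceil K/2\rceil$ clients. At index $i$, with $|i|\le2J$, a client moves mass $ix$ from $L$ to $H$.
- Group 2 has $\lfloor K/2\rfloor\ge K/3$ clients. At index $i$, with $|i|\le17J$, a client moves mass $iy$ from $L$ to $W$.

In group 1, $|ix|\le10w$. In group 2, $|iy|\le85w\sqrt{w/\alpha}\le w/2$. Every such law therefore gives mass at least $1/4$ to $L$, at least $\alpha/2$ to $H$, and between $w/2$ and $2w$ to $W$.

For consecutive indices, $n\chi^2$ is at most $nx^2(2/\alpha+4)\le1/4$ in group 1, and at most $ny^2(2/w+4)\le1/4$ in group 2. Let $\kappa_{k,i}$ be the measure of Appendix A.2 for client $k$ and the indices $i,i+1$.

**Consequences of accuracy.** Consider independent clients with any allowed indices. Since $|Q(H)-\alpha|\le10w$, the oracle keeps at most $10w$ of the mass of $H$ and excludes at most $10w$ of the mass of $L$. As the error is at most $\eta\le w$,
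$$\mathbb E[1-\varphi_H]\le\zeta,\qquad\mathbb E[\varphi_L]\le\zeta.\tag{5}$$

If all indices in group 1 are at most $-J$, then $Q(H)\le\alpha-2w$ and the oracle excludes all of $W$. If they are all nonnegative, the oracle keeps all of $W$. Since $\eta/Q(W)\le1/16$, in these two cases respectively
$$\mathbb E[1-\varphi_W]\le\tfrac1{16},\qquad\mathbb E[\varphi_W]\le\tfrac1{16}.\tag{6}$$
By (2), the bounds (5) and (6) at most double if one client's sample at index $i$ is drawn from $\kappa_{k,i}$ instead.

**The chain.** Define $z_k$, $J_k$ and $f_k$ by group.

| | $z_k$ | $J_k$ | $f_k$ |
|---|---|---|---|
| Group 1 | $x$ | $J$ | $\varphi_H-\varphi_L-1$ |
| Group 2 | $y$ | $16J$ | $\varphi_W-\varphi_L$ |

When client $k$'s index increases by one, $\Delta_k\varphi$ equals $z_kf_k$ plus a constant.

Draw independent offsets $\omega_k$, uniform on $\{1,\dots,J_k\}$. At time $t\in\{-2J,\dots,0\}$, client $k$ has index $t+\omega_k$. Let $e_k(i,t)$ be the expectation of $f_k$ when $D_k\sim\kappa_{k,i}$ and the other clients are independently at time $t$, averaged over their offsets. Put
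$$\Phi_k(s,t)=\frac1{J_k}\sum_{\omega=1}^{J_k}e_k(s+\omega,t).$$

For fixed offsets, apply Lemma A.2 to the federations at times $t$ and $t+1$. Then average over the offsets. With $\Lambda=\mathrm{under}(\varphi)+\mathrm{over}(\varphi)$, this gives
$$\frac1K\sum_kz_k\big[\Phi_k(t,t)-\Phi_k(t,t+1)\big]\le4\Lambda.\tag{7}$$

Let $T_k$ be the sum of the bracket over $t=-2J,\dots,-1$. Adding and subtracting $\Phi_k(t+1,t+1)$, we obtain
$$T_k=\Phi_k(-2J,-2J)-\Phi_k(0,0)+\sum_{t=-2J}^{-1}\frac{e_k(t+1+J_k,\,t+1)-e_k(t+1,\,t+1)}{J_k}.$$
The offsets are what make the last sum small.

In group 1, (5) gives $-4\zeta\le e_k\le0$. Hence $T_k\ge-4\zeta-8\zeta=-12\zeta$.

In group 2, (5) and (6) give $\Phi_k(-2J,-2J)\ge7/8-2\zeta$ and $\Phi_k(0,0)\le1/8$. Since $|e_k|\le1$, the last sum is at least $-2J\cdot2/(16J)=-1/4$. Hence $T_k\ge1/2-2\zeta$.

Summing (7) over the $2J$ steps gives
$$8J\Lambda\ge\frac y3\Big(\frac12-2\zeta\Big)-12\zeta x.$$
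Because $\zeta x=22y\sqrt{w/\alpha}$, the right side is at least $y/16$ for small $c$. Therefore
$$\Lambda\ge\frac y{128J}\ge\frac{xy}{640w}=\frac1{10240\,n}\sqrt{\frac\alpha{32\eta}}.\qquad∎$$

### A.5 Proof of Theorem 4.5(ii)

Take $c\le1/4$. The hypotheses give $\alpha n\ge c^{-2}$ and $1/n\le\sqrt{\alpha/n}\le\eta$.

Fix $a\in[\alpha/2,\alpha]$. Let $\tilde a$ be independent of the data, with the symmetric triangular density on $[a-\eta,a+\eta]$. We claim that under any coupling
$$|\mathbb E\tau(\tilde a)-a|\le\beta_\eta:=\frac{C_1}n\sqrt{\frac\alpha\eta}\tag{8}$$
for a universal constant $C_1$. Below, $\lesssim$ hides universal constants.

**An identity.** Use the notation of Appendix A.1, and extend $G$ by zero outside $[0,1]$. Let $\psi(u)=\mathbf P(\tilde a\ge u)$. Its derivative is supported on $[a-\eta,a+\eta]$, is bounded by $1/\eta$, and is $\eta^{-2}$-Lipschitz.

Since $\tau(\tilde a)=\int_0^1\mathbb 1\{\hat H(u)\le\tilde a\}\,du$ and $a=\int_0^1\psi(u)\,du$,
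$$\mathbb E\tau(\tilde a)-a=\mathbb E\int_{\mathbb R}[\psi(u+G(u))-\psi(u)]\,du.$$
Now $\int_{\mathbb R}[\psi(u+Z)-\psi(u)]\,du=-Z$, and both $Z$ and $g(u)$ have mean zero. So the bias equals $\int_{\mathbb R}\mathbb E\,R(u)\,du$, where
$$R(u)=\psi(u+Z+g(u))-\psi(u+Z)-\psi'(u)g(u).$$

**Moments.** Write $t=|u-a|$. Minkowski's and Jensen's inequalities across clients give
$$\|Z\|_2\le\sqrt{\alpha/n},\qquad\|g(u)\|_2\le\sqrt{t/n}.$$
A binomial proportion with parameter $p$ has fourth central moment at most $3(p+1/n)^2/n^2$. The same two inequalities then bound $\mathbb EZ^4$ and $\mathbb EG(u)^4$ by $12(\alpha+t)^2/n^2$. Hence the event $\Omega_u=\{\max(|Z|,|G(u)|)>t/2\}$ satisfies
$$\mathbf P(\Omega_u)\lesssim\frac{(\alpha+t)^2}{n^2t^4}.$$

**Three ranges.** For $t\le2\eta$, use $|R(u)|\le|g(u)|(|Z|+|g(u)|)/\eta^2$. This range contributes
$$\lesssim\eta\cdot\eta^{-2}\sqrt{\eta/n}\,\sqrt{\alpha/n}=n^{-1}\sqrt{\alpha/\eta}.$$

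For $t>2\eta$ we have $\psi'(u)=0$. Off $\Omega_u$, the points $u+Z$ and $u+G(u)$ lie on the same side of $[a-\eta,a+\eta]$. Thus $|R(u)|\le\min(1,|g(u)|/\eta)\,\mathbb 1_{\Omega_u}$. By Cauchy–Schwarz, the range $2\eta<t\le\alpha$ contributes
$$\lesssim\int_{2\eta}^\infty\frac1\eta\sqrt{\frac tn}\,\frac\alpha{nt^2}\,dt\lesssim\frac\alpha{(n\eta)^{3/2}}\le\frac1n\sqrt{\frac\alpha\eta},$$
where the last step uses $\eta\ge\sqrt{\alpha/n}$.

Finally, the range $t>\alpha$ contributes $\lesssim\int_\alpha^\infty(nt)^{-2}\,dt=1/(n^2\alpha)\le1/n$. This proves (8).

**The procedure.** We have $n\eta\ge\sqrt{\alpha n}\ge1/c$, and so $\beta_\eta/\eta\le C_1(n\eta)^{-1/2}\le1$ for small $c$. We may therefore take $a=\alpha-\beta_\eta$ and use the threshold $\hat q(\tilde a)$.

By (8), this procedure is valid and overcovers by at most $2\beta_\eta$. Also $|\tilde a-\alpha|\le2\eta$ and $\tilde a\le2\alpha$. Applying Theorem 4.2 conditionally on $\tilde a$, its error is at most
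$$2\eta+2\sqrt{2\alpha/n}+8/n\le13\eta.\qquad∎$$

### A.6 Proof of Corollary 4.6

FCP uses $\hat q(a)$ with $a=(N-r)/N\in[\alpha-2/n,\ \alpha]$. The upper bound follows from Theorem 4.2, since $1/n\le\alpha^{1/4}n^{-3/4}$.

The same theorem gives $\mathrm{err}(\mathrm{FCP})\le2\sqrt{\alpha/N}+10/n\le12\sqrt{\alpha/n}$. The result of Lu et al. quoted in Section 2.2 gives $\mathrm{over}(\mathrm{FCP})\le1/n$. For large $\alpha n$, Theorem 4.5(i) applies with $\eta=12\sqrt{\alpha/n}$ and yields
$$\mathrm{under}(\mathrm{FCP})\ge\Big(\frac c{\sqrt{12}}-(\alpha n)^{-1/4}\Big)\alpha^{1/4}n^{-3/4}.$$
Taking $C'$ large completes the proof. ∎
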